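# The Loss Function Determines How Far Data Poisoning Attacks Concentrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoned training points are harder to filter out, and cheaper to optimize, when they sit at only a few locations. Koh, Steinhardt and Liang proved that two locations can reproduce any attack on a binary SVM, on logistic regression, or on a smooth increasing margin loss with log-concave derivative. In this paper, we determine the exact worst-case number of locations for every convex margin loss in every dimension $d$. For an increasing loss $c$, two points suffice in all dimensions if and only if $1/c'$ is convex. If a smooth loss fails this test, $d$ points are needed. We then characterize the differentiable multi-class losses that admit a dimension-free bound, and find the number up to an additive constant for smooth losses, under a non-degeneracy assumption. With $k\ge3$ classes and $d\ge k$, softmax regression needs exactly $(k-1)d$ points, whereas the multi-class SVM needs exactly $k(k-1)$.

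## 1 Introduction

A learner that collects data from untrusted sources may be sent points designed to corrupt its model. The learner can respond by discarding points outside a *feasible set*, so an attacker has to work inside that set and within a budget.

Koh et al. (2021) showed that such an attacker can often *concentrate* the attack at no cost. Suppose the feasible set is convex for each class. Their Theorem 1 says that any attainable model can then be attained with weighted copies of two points. It covers the hinge loss and the convex, increasing, twice-differentiable margin losses $c$ for which $c''/c'$ is non-increasing. They also give an upper bound of $k(k-1)$ points for the $k$-class SVM. To our knowledge, these remain the most general results of their kind. They leave open which other losses allow concentration, and in particular whether softmax regression does.

In this paper, we replace their sufficient condition with an exact formula for all convex margin losses, and extend the analysis to multi-class losses. We use two ideas:

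1. For upper bounds, we **minimize the spread** of the attack while preserving its gradient and budget. No two points of a minimizer can be even partially merged. This forces their margins to form a *chain*, a one-dimensional configuration that depends only on the loss.
2. For lower bounds, we build **rigid attacks** at the vertices of a polytope, arranged so that using any other feasible point wastes budget.

The results have several consequences:

1. For smooth increasing losses, the earlier condition reads $c'c'''\le (c'')^2$. The sharp condition is $c'c'''\le 2(c'')^2$, and beyond it the number of points jumps from $2$ to $d$.
2. Logistic regression needs $2$ points with two classes, but $2d$ points with three.
3. Fractional copies are essential. Without them, some attacks on logistic regression in the plane cannot be compressed at all.

## 2 Problem Setting

### 2.1 General setting

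There are $k$ labels, inputs $x\in\mathbb R^d$, and parameters $\theta\in\mathbb R^{m\times d}$. The loss is $\ell(\theta;x,y)=\phi_y(\theta x)$, where each $\phi_y:\mathbb R^m\to\mathbb R$ is convex. A feasible set $\mathcal F$ is a set of labeled points such that each $\mathcal F_y=\{x:(x,y)\in\mathcal F\}$ is convex.

An *attack* consists of finitely many distinct points $(x_i,y_i)\in\mathcal F$ with weights $w_i>0$. Its *size* is $\sum_iw_i$. Given a finite clean dataset $\mathcal D_c$ and $\lambda>0$, the attack *attains* the unique minimizer $\hat\theta$ of
$$
\frac\lambda2\|\theta\|^2+L_c(\theta)+\sum_iw_i\,\ell(\theta;x_i,y_i),\qquad L_c(\theta)=\sum_{(x,y)\in\mathcal D_c}\ell(\theta;x,y).\tag{1}
$$
This is the objective for which Koh et al. prove their theorem (their Appendix A). In it, the clean data is retained and $\lambda$ does not vary with the size of the attack.

### 2.2 The concentration number

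**Definition 1.** The *concentration number* $N(\ell,d)$ is the least $N$ with the following property. For every $\lambda$, $\mathcal D_c$ and $\mathcal F$ in dimension $d$, and every attack, some attack of no larger size with at most $N$ distinct points attains the same parameters.

In this notation, the earlier theorem says that $N(\ell,d)\le2$ for the losses it covers.

## 3 Concentrated Attacks

### 3.1 Binary classification

Let $c:\mathbb R\to\mathbb R$ be convex, with right derivative $c'_+$. On the interval $I=\{s:c'_+(s)>0\}$, define
$$\kappa(s)=1/c'_+(s).$$
This is the weight the attacker must spend to obtain one unit of derivative at score $s$.

**Definition 2.** A finite set $S\subseteq I$ is a *chain* for $c$ if, for all $a<b$ in $S$ and all $0<t<1$,
$$\kappa((1-t)a+tb)>(1-t)\kappa(a)+t\kappa(b).\tag{2}$$
Let $\chi^+(c)\in\{0,1,\dots,\infty\}$ be the supremum of $|S|$ over chains. With $\check c(s)=c(-s)$, the *chain number* of $c$ is $\chi(c)=\chi^+(c)+\chi^+(\check c)$.

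The second term is zero when $c$ is non-decreasing.

**Theorem 1 (Exact number of points for every convex margin loss).** *Let $\ell(\theta;x,y)=c(-y\theta^\top x)$ with $y\in\{-1,+1\}$, where $c$ is convex and is not minimized at $0$. Then for every $d\ge1$,*
$$N(\ell,d)=\min\{d,\ 2\chi(c)\}.$$

If $c$ is minimized at $0$, the defender always learns $\hat\theta=0$, so the excluded case is trivial.

**Corollary 1 (When 2 points suffice).** *Suppose in addition that $c$ is non-decreasing.*

1. *Two points suffice in every dimension if and only if $\kappa$ is convex on $I$. In that case one point per class is enough.*
2. *If $c$ is $C^3$, then $N(\ell,d)=\min\{d,2\}$ when $c'c'''\le2(c'')^2$ everywhere, and $N(\ell,d)=d$ otherwise.*

**Remark 1.** The condition of Koh et al. says that $\log\kappa$ is convex, which is stronger than convexity of $\kappa$. The hinge loss, which they treat separately, has $\kappa=1$ on $[-1,\infty)$. The following losses lie outside their theorem.

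- Two points suffice for the squared hinge loss, where $\kappa(s)=1/(2+2s)$.
- Two points suffice for the smoothed hinge loss $c(s)=s+\sqrt{1+s^2}$. Here $c'c'''/(c'')^2=-3s\,c(s)$, which has supremum $3/2$.
- The square loss $(1+s)^2$ has $\chi=1+1$, so it needs four points when $d\ge4$.
- The loss $\max\{0,1+s,1+2s\}$ also has $\chi=2$. Its $\kappa$ has two steps, a chain meets each step at most once, and $\{-1,0\}$ is a chain.
- The sum of two logistic losses $\log(1+e^s)+\log(1+e^{s-10})$ needs $d$ points. At $s=7$ it has $c'c'''>0.04$ and $2(c'')^2<0.005$.

The proofs are in Appendix A. In outline, an attack of least spread has one chain of scores for each label and each sign of the derivative. Conversely, placing chains at the vertices of a simplex gives a rigid attack.

### 3.2 Multi-class classification

Let $V_y\subseteq\mathbb R^m$ be the span of all subgradients of $\phi_y$, and let $V=\sum_yV_y$. The function $\phi_y$ is constant along $V_y^\perp$. Hence $\dim V_y\le1$ exactly when $\phi_y$ is a *ridge function*, meaning that $\phi_y(z)=c_y(v_y^\top z)$ for a convex $c_y$ and a unit vector $v_y$.

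Call a label *tame* if its loss is a ridge function with $\chi(c_y)<\infty$, and set
$$N_0=\sum_{y\text{ tame}}\chi(c_y),\qquad \rho=\dim\sum_{y\text{ not tame}}V_y.$$

**Theorem 2 (Bounded or linear in the dimension).** *Every convex loss satisfies $N(\ell,d)\le\rho d+N_0$. Suppose further that the $\phi_y$ are differentiable and that the vectors $\nabla\phi_y(0)$ span $V$. Then:*

1. *If $\rho=0$, then $N(\ell,d)=N_0$ for all $d\ge N_0$.*
2. *If $\rho>0$, then $N(\ell,d)\ge d$ for all $d$.*
3. *If the $\phi_y$ are $C^3$, then $N(\ell,d)\ge\rho\,(d-k(m+2))$. Thus $N(\ell,d)=\rho d+O(1)$ as $d\to\infty$.*

Under these assumptions, a dimension-free bound exists if and only if every label is tame. The spanning assumption excludes degenerate learners, such as those that always output $0$. It holds for softmax regression, where $\rho=k-1$ for $k\ge3$. It also holds for one-vs-all logistic regression with $k\ge3$, where $\rho=k$.

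For two standard losses, we can remove the additive uncertainty.

**Theorem 3 (Softmax regression and multi-class SVMs).**

1. *For $\phi_y(z)=\log\sum_{j=1}^ke^{z_j}-z_y$ with $k\ge3$ and $d\ge3$, we have $N(\ell,d)=(k-1)d$.*
2. *For $\phi_y(z)=\max\{0,\,1+\max_{j\ne y}z_j-z_y\}$ with $d\ge k\ge2$, we have $N(\ell,d)=k(k-1)$.*

The upper bound in part 2 is due to Koh et al. Both theorems are proved in Appendix B.

**Remark 2.** A defender might also discard clean points outside $\mathcal F$. This does not affect any upper bound. Theorem 3 is also unaffected, because its proof uses feasible clean data. The lower bound of Theorem 1 holds at the cost of one extra dimension (Remark 3). The lower bounds of Theorem 2 do use the convention in (1).

### 3.3 Fractional copies

Like the earlier theorem, our upper bounds allow non-integer weights. This cannot be avoided.

**Proposition 1 (Whole copies do not concentrate).** *Consider binary logistic regression with $d=2$. For every $n$, there are $\lambda$, $\mathcal D_c$, $\mathcal F$ and an attack with $n$ distinct points of weight $1$ such that no other attack with integer weights attains the same parameters.*

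## 4 Related Work

**Concentrated attacks.** We take from Koh et al. (2021) the reduction to gradient matching and the idea of merging points at their derivative-weighted mean. They merge a whole class in one step, whereas we need partial merges. Costa et al. (2026) point out that the two-point theorem does not establish concentration with integer counts. Proposition 1 shows that no such extension holds for general convex feasible sets.

**Model-targeted attacks and teaching.** Suya et al. (2021) bound the number of poisoned points needed to reach a target model, counting repetitions. Lu et al. (2023) characterize reachable targets in terms of the poisoning ratio, and describe this as complementary to the two-point theorem. Liu and Zhu (2016) find smallest teaching sets for linear learners with unconstrained inputs. Our question is how many distinct locations a reachable target needs when the budget and feasible set are fixed.

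**Exact data reduction.** Zhu and Chen (2026) compress convex learning problems losslessly by exploiting redundancy in the data. Zhang (2026) finds the exact size of weighted subsets that recover a vector-valued least-squares fit. Our attacker may synthesize new points anywhere in a convex set, so lower bounds for subset selection do not apply.

**Bayesian persuasion.** Merging scores is a mean-preserving contraction, the basic operation in persuasion problems whose payoff depends on a posterior mean. In that literature it is classical that curvature decides between pooling and full disclosure (Kamenica and Gentzkow, 2011). Our concave interpolants are analogous to the price functions of Dworczak and Martini (2019), and Arieli et al. (2023) describe the extreme contractions. Our proofs do not invoke these results.

## 5 Discussion

The table summarizes our results for large $d$.

| Loss | Koh et al. | This paper |
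|---|---|---|
| Hinge; smooth increasing $c$ with $1/c'$ log-convex | $\le2$ | $2$ |
| Any increasing $c$ with $1/c'$ convex | – | $2$ |
| Any convex margin loss not minimized at $0$ | – | $\min\{d,2\chi(c)\}$ |
| $k$-class SVM | $\le k(k-1)$ | $k(k-1)$ |
| Softmax, $k\ge3$ | – | $(k-1)d$ |
| Any non-degenerate $C^3$ convex loss | – | $\rho d+O(1)$ |

Several questions remain.

**Particular defenses.** Our lower bounds are worst-case over convex feasible sets. A specific set, such as a Euclidean ball, may allow fewer points.

**Approximate attacks.** We require the parameters to be attained exactly, so our lower bounds do not show that softmax regression resists poisoning. It would be useful to know how many points are needed to come within a given distance of the target.

**Less regular losses.** We have not classified non-differentiable multi-class losses in general. For differentiable losses that are not $C^3$ and have $\rho>0$, we locate the coefficient of $d$ only between $1$ and $\rho$.

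## References

- I. Arieli, Y. Babichenko, R. Smorodinsky, T. Yamashita. Optimal persuasion via bi-pooling. *Theoretical Economics*, 2023.
- C. M. Costa, M. E. Pinheiro, M. Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.
- P. Dworczak, G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 2019.
- E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2021. arXiv:1811.00741.
- J. Liu, X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.
- Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the AMS*, 1942.
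- F. Suya, S. Mahloujifar, A. Suri, D. Evans, Y. Tian. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.
- B. Zhu, Z. Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.

## Appendix A: When can poisoned points be merged?

The proof of Theorem 1 has three steps:

1. (Lemmas 1 and 2) We reduce to matching a gradient and bound the number of points by its dimension.
2. (Proposition 2) We merge points until their scores form chains.
3. (Proposition 3) We turn chains into attacks that cannot be compressed.

Throughout, $e_i$ denotes a standard basis vector. A *gradient* of an attack at $\hat\theta$ is any matrix $\sum_iw_ig_ix_i^\top$ with $g_i\in\partial\phi_{y_i}(\hat\theta x_i)$. Subdifferentials are convex, so splitting a point into several copies creates no new gradients.

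**Lemma 1.** *An attack attains $\hat\theta$ if and only if it has a gradient at $\hat\theta$ lying in $-\lambda\hat\theta-\partial L_c(\hat\theta)$.*

*Proof.* This is the optimality condition for (1), expanded by the sum and chain rules for finite convex functions. ∎

For upper bounds, it therefore suffices to reproduce any given gradient without increasing the size.

For lower bounds, call $(\hat\theta,G)$ *realizable* if, for some $\lambda$ and $\mathcal D_c$, the function $L_c$ is differentiable at $\hat\theta$ and $\lambda\hat\theta+\nabla L_c(\hat\theta)+G=0$. The attacks attaining $\hat\theta$ are then exactly those having gradient $G$. Labels that a construction does not use are given $\mathcal F_y=\{0\}$. Padding inputs with zeros shows that $N(\ell,d)$ is non-decreasing in $d$.

### A.1 Upper bounds

We begin with a standard form of Carathéodory's argument.

**Lemma 2.** *If the matrices $g_ix_i^\top$ lie in a subspace of dimension $D$, then $\sum_iw_ig_ix_i^\top$ is a non-negative combination of at most $D$ of them, with no larger total weight.*

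*Proof.* If more than $D$ weights are positive, the corresponding matrices satisfy a non-trivial relation $\sum_i\beta_ig_ix_i^\top=0$. We may assume $\sum_i\beta_i\ge0$, so some $\beta_i>0$. Replace $w$ by $w-t\beta$, with the largest $t$ that keeps all weights non-negative. This removes a point and does not increase the total weight. Repeat. ∎

**Proposition 2 (Merging down to chains).** *Let $\phi_y(z)=c(v^\top z)$. Any gradient of an attack with only label $y$ is also a gradient of such an attack with no larger size and at most $\chi(c)$ points.*

*Proof.* Write $s(x)=v^\top\hat\theta x$. The gradient is $v\sum_iw_i\gamma_ix_i^\top$ with $\gamma_i\in\partial c(s(x_i))$. Discard the points with $\gamma_i=0$. We will replace those with $\gamma_i>0$ by at most $\chi^+(c)$ points. The same argument for $(\check c,-v)$ handles those with $\gamma_i<0$.

So assume that all $\gamma_i>0$. Put $W=\sum_iw_i$ and $K=\operatorname{conv}\{x_i\}\subseteq\mathcal F_y$. Then $s(K)$ is a compact subinterval of $I$. Let $\mu=\sum_iw_i\gamma_i\delta_{x_i}$. Call a finitely supported non-negative measure $\nu$ on $K$ *admissible* if it has the same mass and mean as $\mu$, and
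$$\int\kappa(s(x))\,d\nu(x)\le W.\tag{3}$$
Since $\gamma_i\le c'_+(s(x_i))$, the measure $\mu$ is admissible. Any admissible $\nu$ yields an attack of size at most $W$ with the required gradient: give each atom $x$ the weight $\nu(\{x\})\kappa(s(x))$ and the subgradient $c'_+(s(x))v$.

We claim that some admissible $\nu$ minimizes $\int\|x\|^2d\nu$. By Carathéodory's theorem applied to the vectors $(x,\kappa(s(x)),\|x\|^2)$, it is enough to consider measures with at most $d+3$ atoms. Their locations and masses range over a compact set. The function $\kappa$ is non-increasing and right-continuous, hence lower semicontinuous. Admissibility is therefore a closed condition, which proves the claim.

Let $x\ne x'$ be atoms of a minimizer, and let $0<t<1$. For small $\varepsilon>0$, move mass $(1-t)\varepsilon$ from $x$ and mass $t\varepsilon$ from $x'$ to the point $(1-t)x+tx'$. This preserves the mass and mean and strictly decreases $\int\|x\|^2d\nu$. The new measure must then violate (3), so
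$$\kappa\big((1-t)s(x)+ts(x')\big)>(1-t)\kappa(s(x))+t\kappa(s(x')).$$
In particular $s(x)\ne s(x')$. Thus the atoms have distinct scores, and these scores form a chain. ∎

### A.2 Lower bounds

**Lemma 3.**

1. *If $\{s_1,\dots,s_n\}$ is a chain and $p$ is a probability vector that is not a point mass, then $\kappa(\sum_ip_is_i)>\sum_ip_i\kappa(s_i)$.*
2. *$\chi^+(c)\le1$ if and only if $\kappa$ is convex.*
3. *If $c$ is $C^3$ and $\kappa$ is not convex, then $\kappa$ is strictly concave on some open interval, and $\chi^+(c)=\infty$.*

*Proof.* (1) Order the $s_i$ increasingly and let $L$ be the piecewise-linear interpolant of $\kappa$ at these points. Applying (2) to $s_{i-1},s_{i+1}$ shows that the slopes of $L$ strictly decrease. Applying it to consecutive points shows that $\kappa>L$ strictly between them. With $\bar s=\sum_ip_is_i$, we get
$$\kappa(\bar s)\ge L(\bar s)\ge\sum_ip_i\kappa(s_i).$$
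If the second inequality is an equality, then $p$ is supported on two consecutive points. In that case the first inequality is strict.

(2) A convex $\kappa$ has no chain of length two. If $\kappa$ is not convex, there are $a<s<b$ in $I$ and an affine $L$ that agrees with $\kappa$ at $a$ and $b$ and has $\kappa(s)>L(s)$. By lower semicontinuity, $\{\kappa\le L\}\cap[a,b]$ is closed. Let $a'<s<b'$ be its nearest points to $s$ on either side. On $(a',b')$, the chord of $\kappa$ from $a'$ to $b'$ is at most $L$, and $L<\kappa$. So $\{a',b'\}$ is a chain.

(3) Here $\kappa$ is $C^2$ on the open interval $I$, so $\kappa''<0$ on some subinterval. Every finite subset of that subinterval is a chain. ∎

The next definition is a form of complementary slackness.

**Definition 3.** Fix $\hat\theta$ and $\mathcal F$. A *rigid family* consists of $n$ distinct points $(x_i,y_i)\in\mathcal F$ and subgradients $g_i\in\partial\phi_{y_i}(\hat\theta x_i)$ such that:

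- (R1) The matrices $g_ix_i^\top$ are linearly independent.
- (R2) For some matrix $A$, we have $g^\top Ax\le1$ for all $(x,y)\in\mathcal F$ and $g\in\partial\phi_y(\hat\theta x)$, with equality exactly at the triples $(x_i,y_i,g_i)$.

**Lemma 4.** *Given a rigid family, let $G=\sum_ig_ix_i^\top$. The only attack of size at most $n$ with gradient $G$ puts weight $1$ on each $(x_i,y_i)$. If $(\hat\theta,G)$ is realizable, then $N(\ell,d)\ge n$.*

*Proof.* If $G=\sum_jw_jg_j'x_j'^\top$ comes from such an attack, then
$$n=\langle A,G\rangle=\sum_jw_j\,g_j'^\top Ax_j'\le\sum_jw_j\le n.$$
So every triple used belongs to the family, and (R1) determines the weights. ∎

**Proposition 3 (Chains give rigid families).** *Let $Y$ be a set of labels with $\phi_y(z)=c_y(v_y^\top z)$ and $\|v_y\|=1$. For every integer $n$ with $1\le n\le\sum_{y\in Y}\chi(c_y)$, there is a rigid family of $n$ points in dimension $n$, with $\hat\theta\ne0$.*

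*Proof.* Subsets of chains are chains. We can therefore choose a possibly empty chain for each $c_y$ and each $\check c_y$, with $n$ elements in total. Choose any one-element chain to be different from $\{0\}$.

For the $i$-th element, let $y_i$ be its label, $s_i$ its value, and $\kappa_i$ the value at $s_i$ of the corresponding function $\kappa$. Let $\sigma_i=1$ if it comes from $c_{y_i}$, and $\sigma_i=-1$ if it comes from $\check c_{y_i}$. With $u_i=\sigma_iv_{y_i}$, set
$$x_i=e_i,\quad\hat\theta e_i=s_iu_i,\quad g_i=u_i/\kappa_i,\quad Ae_i=\kappa_iu_i,\quad\mathcal F_y=\operatorname{conv}\{e_i:y_i=y\}.$$
Then $\hat\theta\ne0$, each $g_i$ is a valid subgradient, (R1) holds, and $g_i^\top Ax_i=1$.

To check (R2), take $p=\sum_ip_ie_i\in\mathcal F_y$ and a subgradient $g=\gamma v_y$ there. Thus $\gamma\in\partial c_y(s)$ with $s=\sum_ip_i\sigma_is_i$, and
$$g^\top Ap=\gamma\sum_ip_i\sigma_i\kappa_i.$$
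The case $\gamma=0$ is trivial, and by reflection we may assume $\gamma>0$. Let $P=\sum_{\sigma_i=1}p_i$. If $P=0$, then $g^\top Ap\le0$. Otherwise let $\bar s=P^{-1}\sum_{\sigma_i=1}p_is_i$.

If $y_j=y$ and $\sigma_j=-1$, the left derivative of $c_y$ at $-s_j$ is negative. Its right derivative at $\bar s$ is positive, so $-s_j\le\bar s$. Hence $s\le\bar s$ and $\gamma\le1/\kappa(\bar s)$, where $\kappa$ is taken for $c_y$. Lemma 3(1) now gives
$$g^\top Ap\le\frac1{\kappa(\bar s)}\sum_{\sigma_i=1}p_i\kappa_i\le P\le1.$$
Equality throughout forces $p=e_i$ for some $i$ with $\sigma_i=1$, and $\gamma=1/\kappa_i$. ∎

**Lemma 5.** *For the loss in Theorem 1, every pair of vectors $(\hat\theta,G)$ with $\hat\theta\ne0$ is realizable.*

*Proof.* After reflecting $c$ and exchanging the labels if necessary, the left derivative of $c$ at $0$ is positive. So there is $s_0<0$ at which $c$ is differentiable with $\gamma_0=c'(s_0)>0$. For a large integer $M$, set
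$$\lambda=\frac{-M\gamma_0s_0-\hat\theta^\top G}{\|\hat\theta\|^2}>0,\qquad x_0=-\frac{\lambda\hat\theta+G}{M\gamma_0}.$$
Then $\hat\theta^\top x_0=s_0$. Taking $\mathcal D_c$ to be $M$ copies of $(x_0,-1)$ gives $\nabla L_c(\hat\theta)=M\gamma_0x_0=-\lambda\hat\theta-G$. ∎

### A.3 Collecting the results

*Proof of Theorem 1.* Here $m=1$, $c_y=c$ and $v_y=-y$. Lemma 2 gives $N\le d$, and Proposition 2 applied to each label gives $N\le2\chi(c)$. For the lower bound, apply Proposition 3 with $n=\min\{d,2\chi(c)\}$, followed by Lemmas 5 and 4. ∎

*Proof of Corollary 1.* We have $\chi^+(\check c)=0$ and $\chi^+(c)\ge1$. Part 1 follows from Theorem 1, Lemma 3(2) and Proposition 2. Part 2 follows from Lemma 3(2) and (3), since $\kappa''=(2(c'')^2-c'c''')/(c')^3$ on $I$ and the inequality is automatic where $c'=0$. ∎

**Remark 3 (Feasible clean data).** With one extra dimension, the clean data in this lower bound can be placed in $\mathcal F$. Orient $c$ as in Lemma 5 and append a coordinate equal to $1$ to $\hat\theta$. Choose a negative $s_0\in I$ that is at most every chosen chain element for $c$. Define $\lambda$ and $x_0$ as in Lemma 5, with $\gamma_0=c'_+(s_0)$. The attack with unit weights still attains $\hat\theta$.

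Now $x_0\notin\operatorname{span}\{e_1,\dots,e_n\}$, so we can extend $A$ by $Ax_0=0$ and include $x_0$ among the vertices defining $\mathcal F_{-1}$. Its score lies weakly between the scores with $\sigma_i=-1$ and those with $\sigma_i=1$, so the proof of (R2) is unchanged. Any attack attaining $\hat\theta$ has a gradient $G'\in G+\mathbb Rx_0$, and hence $\langle A,G'\rangle=n$. If its size is at most $n$, it uses only $e_1,\dots,e_n$. Then $G'=G$, and Lemma 4 applies.

*Proof of Proposition 1.* For the logistic loss, $\kappa(s)=1+e^{-s}$ is strictly convex. Choose $s_1,\dots,s_n>\log n$ such that the numbers $s_i/\kappa(s_i)$ are linearly independent over $\mathbb Q$. Let $\hat\theta=(1,0)$, and let $\mathcal F_{-1}$ be the convex hull of the points $x_i=(s_i,\kappa(s_i))$. The attack with one copy of each $(x_i,-1)$ has gradient $G=(\sum_is_i/\kappa(s_i),\,n)$. By Lemma 5, $(\hat\theta,G)$ is realizable. In this construction, take $\mathcal F_{+1}$ to be empty.

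A feasible point $(s,\eta)$ has gradient $(s,\eta)/\kappa(s)$. Its second coordinate lies in $[1,1+1/n)$, and equals $1$ only at the $x_i$. Since $(n-1)(1+1/n)<n$, an integer attack with gradient $G$ has exactly $n$ copies, all at vertices. Rational independence of the first coordinates then forces one copy of each. ∎

## Appendix B: When does the dimension matter?

We first construct clean data for differentiable losses (Lemma 6). We then show that a loss which is not a ridge function forces $d$ points (Proposition 4), and sharpen the count for smooth losses (Proposition 5).

Projecting the columns of $\hat\theta$ orthogonally onto $V$ changes no loss value or gradient. We apply this projection before each use of the next lemma.

**Lemma 6.** *Let the $\phi_y$ be differentiable, and let $\{\nabla\phi_y(0):y\in Y_0\}$ be a basis of $V$. Every pair $(\hat\theta,G)$ with columns in $V$ is realizable, using clean points with labels in $Y_0$ and arbitrarily small norm.*

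*Proof.* For $\mathbf x=(x_y)_{y\in Y_0}$, define
$$\Phi(\mathbf x)=\sum_{y\in Y_0}\nabla\phi_y(\hat\theta x_y)x_y^\top,\qquad T(\mathbf x)=\sum_{y\in Y_0}\nabla\phi_y(0)x_y^\top.$$
The map $T$ is a linear isomorphism onto the matrices with columns in $V$. Differentiable convex functions have continuous gradients. So for all small $\delta$, we have $\|\mathbf x-T^{-1}\Phi(\mathbf x)\|\le\delta/2$ on the ball $\|\mathbf x\|\le\delta$.

Choose an integer $M$ so large that $\mathbf b=-T^{-1}(\hat\theta+G)/M$ has norm at most $\delta/2$. The continuous map $\mathbf x\mapsto\mathbf x-T^{-1}\Phi(\mathbf x)+\mathbf b$ sends the ball to itself. By Brouwer's theorem it has a fixed point, at which $M\Phi(\mathbf x)=-\hat\theta-G$. Take $\lambda=1$ and $M$ copies of each $(x_y,y)$. ∎

### B.1 General losses

For differentiable $\phi_y$, the range of $\nabla\phi_y$ is contained in the domain of the conjugate $\phi_y^*$ and contains its relative interior (Rockafellar, 1970, Theorem 23.4 and Corollary 23.5.1). Consequently,
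$$\text{the range of }\nabla\phi_y\text{ contains a convex set }R_y\text{ that spans }V_y.\tag{4}$$

**Proposition 4 (A turning gradient forces $d$ points).** *Let $\phi_y$ be differentiable with $\dim V_y\ge2$. For every $d$, there are $\hat\theta$, $\mathcal F$ and an attack such that every attack with the same gradient, of any size, has at least $d$ distinct points.*

*Proof.* By (4), the direction $\nabla\phi_y/\|\nabla\phi_y\|$ takes uncountably many values on the open set $\{\nabla\phi_y\ne0\}$. It is therefore not locally constant at some point $z_0$ of this set. Put $b=\nabla\phi_y(z_0)$. Inside a ball around $z_0$ on which $b^\top\nabla\phi_y>0$, pick $z_1$ where the direction is different. Let $a\ne0$ be the component of $\nabla\phi_y(z_1)$ orthogonal to $b$. For $t\in[0,1]$, define
$$z(t)=(1-t)z_0+tz_1,\qquad g(t)=\nabla\phi_y(z(t)),\qquad r(t)=\frac{a^\top g(t)}{b^\top g(t)}.$$
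The function $r$ is continuous with $r(0)=0<r(1)$. Let $t_i$ be the first time it reaches $i\,r(1)/d$. Then $t_1<\dots<t_d$, and $r(t)<r(t_i)$ whenever $t<t_i$.

Let $\hat\theta e_i=z(t_i)$ and $\mathcal F_y=\operatorname{conv}\{e_1,\dots,e_d\}$, and attack with one copy of each $(e_i,y)$. Suppose that points $x_j\in\mathcal F_y$ with weights $w_j$ give the same gradient. Write $x_{ji}$ for their coordinates and $\tau_j=\sum_ix_{ji}t_i$. Comparing $i$-th columns gives $\sum_jw_jx_{ji}g(\tau_j)=g(t_i)$. Taking the inner product with $a-r(t_i)b$ yields
$$\sum_jw_jx_{ji}\,\big(b^\top g(\tau_j)\big)\big(r(\tau_j)-r(t_i)\big)=0.\tag{5}$$

We show by downward induction on $i$ that $x_{ji}>0$ implies $x_j=e_i$. Assume this for all indices above $i$. A point with $x_{ji}>0$ then has no positive coordinate above $i$. So $\tau_j\le t_i$, with equality only if $x_j=e_i$. Every term of (5) is therefore non-positive, and hence zero. This forces $x_j=e_i$.

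Every column $g(t_i)$ is non-zero, so every $e_i$ must be used. ∎

To reach $\rho d-O(1)$ points, we enforce (R2) with a bounded number of coordinates and use all the others for (R1).

**Lemma 7.** *Let $\phi_y$ be $C^3$ and let $y$ be non-tame. There are an open ball $U\subseteq\mathbb R^q$ with $1\le q\le m$, an affine map $z:\mathbb R^q\to\mathbb R^m$, a matrix $B$ and a vector $b$ such that $g(t)=\nabla\phi_y(z(t))$ has the following properties. The set $g(U)$ spans $V_y$, we have $b^\top g>0$ on $U$, and*
$$\omega(t)=\frac{1-g(t)^\top Bt}{b^\top g(t)}$$
*is strictly concave on $U$.*

*Proof.* Suppose first that $\phi_y(z)=c(v^\top z)$ with $\|v\|=1$ and $\chi(c)=\infty$. After a reflection, Lemma 3 gives an interval $U$ on which $\kappa$ is strictly concave. Take $z(t)=tv$, $b=v$ and $B=0$, so that $\omega=\kappa$.

Otherwise, let $q=\dim V_y-1\ge1$ and choose a non-zero $b\in R_y$. On the open subset of $V_y$ where $b^\top\nabla\phi_y>0$, define the $C^2$ map
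$$f=\frac{\nabla\phi_y}{b^\top\nabla\phi_y},\qquad\text{with values in } H=\{u\in V_y:b^\top u=1\}.$$
The convex set $\{u\in R_y:b^\top u>0\}$ spans $V_y$, because it contains an initial piece of the segment from $b$ to each point of $R_y$. The cone it generates therefore has interior in $V_y$. Every gradient of $\phi_y$ is attained on $V_y$, so the image of $f$ has interior in $H$.

Sard's theorem states that the critical values of a $C^2$ map from an open subset of $\mathbb R^{q+1}$ to $\mathbb R^q$ have measure zero. Hence $Df(z_0)$ has rank $q$ at some $z_0$. Let $J$ be a linear isometry from $\mathbb R^q$ onto $V_y\cap b^\perp$. Choose a linear map $Z:\mathbb R^q\to V_y$ with $Df(z_0)Z=J$, and put $z(t)=z_0+Zt$.

Then $f(z(t))=f(z_0)+Jt+O(\|t\|^2)$. So the $C^2$ function $\psi(t)=f(z(t))^\top Jt$ has Hessian equal to twice the identity at $0$. With $B=MJ$, we get $\omega=1/(b^\top g)-M\psi$. For large $M$, its Hessian is negative definite at $0$, and hence on a small ball $U$. Finally, $f(z(U))$ contains an open subset of $H$ by the inverse function theorem, so $g(U)$ spans $V_y$. ∎

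**Proposition 5 (Rigid families for smooth losses).** *Let the $\phi_y$ be $C^3$, and suppose $\rho\ge1$ and $D=d-k(m+2)\ge1$. There is a rigid family of $\rho D$ points in dimension $d$.*

*Proof.* Apply Lemma 7 to each non-tame label, writing $U_y,z_y,g_y,B_y,b_y,\omega_y$ for the resulting objects. Choose pairs $(y_j,t_j)$, $j=1,\dots,\rho$, such that the vectors $g_{y_j}(t_j)$ are linearly independent. For each $l=1,\dots,D$, choose $t_{lj}\in U_{y_j}$ so close to $t_j$ that the $\rho$ vectors $g_{lj}=g_{y_j}(t_{lj})$ remain independent. Make all choices belonging to the same label distinct.

Give each non-tame label a private block of coordinates $(\alpha,t,\eta)\in\mathbb R\times\mathbb R^q\times\mathbb R$. These blocks use at most $k(m+2)$ coordinates, so we can reserve $D$ shared coordinates. The point $x_{lj}$ has label $y_j$. It equals $(1,t_{lj},\omega_{y_j}(t_{lj}))$ on that label's block, $e_l$ on the shared coordinates, and $0$ elsewhere. Let $\mathcal F_y$ be the convex hull of the points with label $y$.

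On the block of label $y$, define
$$\hat\theta(\alpha,t,\eta)=\alpha z_y(0)+\big(z_y(t)-z_y(0)\big),\qquad A(\alpha,t,\eta)=B_yt+\eta b_y.$$
Both linear maps are zero on the coordinates outside the private blocks.

The $l$-th shared column of $\sum_{l',j}\beta_{l'j}g_{l'j}x_{l'j}^\top$ is $\sum_j\beta_{lj}g_{lj}$, which proves (R1). For a label $y$ that is used, a point $x\in\mathcal F_y$ has private block $(1,t,\eta)$ with $t\in U_y$. Strict concavity gives $\eta\le\omega_y(t)$, with equality exactly at the points $x_{lj}$. Since
$$g_y(t)^\top Ax=1-\big(\omega_y(t)-\eta\big)\,b_y^\top g_y(t),$$
(R2) follows. ∎

*Proof of Theorem 2.* Apply Proposition 2 to each tame label. The gradients of all remaining points lie in a space of dimension $\rho d$, so Lemma 2 completes the upper bound.

For the lower bounds, Lemma 6 provides realizability, and Lemma 4 applies to each rigid family. Part 1 follows from Proposition 3 with $n=N_0$, the case $N_0=0$ being trivial. For part 2, take a non-tame label. Use Proposition 3 with $n=d$ if its loss is a ridge function, and Proposition 4 otherwise. Part 3 follows from Proposition 5. ∎

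### B.2 Softmax regression and multi-class SVMs

*Proof of Theorem 3(1).* We have $\nabla\phi_y(z)=p(z)-e_y$, where $p$ is the softmax map. Thus $V=\mathbf 1^\perp$, and Lemma 2 gives $N\le(k-1)d$.

For the lower bound, write $x=(x^1,\dots,x^d)$. Set $(\hat\theta x)_j=x^2+jx^3$ for $j<k$ and $(\hat\theta x)_k=0$, with superscripts denoting coordinates. Because $k\ge3$, the function $\Lambda(t)=\log\sum_{j=1}^{k-1}e^{jt}$ is strictly convex. Consider the points
$$x(t,\xi)=(1,-\Lambda(t),t,\xi_4,\dots,\xi_d),$$
all with label $k$. For $j<k$, entry $(j,l)$ of the gradient at such a point is $\frac12e^{jt-\Lambda(t)}x^l(t,\xi)$.

We claim that these $n=(k-1)d$ functions of $(t,\xi)$ are linearly independent. Put $u=e^t$ and $Q(u)=u+\dots+u^{k-1}$. A linear relation takes the form
$$P_1(u)-P_2(u)\log Q(u)+P_3(u)\log u+\sum_{l\ge4}P_l(u)\xi_l=0,$$
where the coefficients of the polynomials $P_l$ are those of the relation. Varying $\xi$ gives $P_l=0$ for $l\ge4$. The polynomial $Q$ has the simple root $\zeta=e^{2\pi i/(k-1)}\ne0$. Continue the identity analytically along a loop that winds once around $\zeta$ and around no other root of $Q$. This adds $2\pi i$ to $\log Q$ and leaves $\log u$ unchanged, so $P_2=0$. A loop around $0$ then gives $P_3=0$, and so $P_1=0$. This proves the claim.

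We can therefore choose $n$ of these points with linearly independent gradients, which is (R1). After a small perturbation, their values of $t$ are distinct. Let $\mathcal F_k$ be their convex hull. For $y<k$, let $\mathcal F_y$ be the ball of radius $1/4$ about $0$.

Take $A=-2e_ke_1^\top$. On $\mathcal F_k$, strict convexity gives $x^2+\Lambda(x^3)\le0$, with equality exactly at the chosen points. Since $p_k=1/(1+e^{x^2+\Lambda(x^3)})$, we get
$$g^\top Ax=2(1-p_k)\le1,$$
with the same equality cases. For $y<k$, we have $g^\top Ax=-2p_kx^1\le1/2$. This proves (R2).

The vectors $\nabla\phi_y(0)=\mathbf 1/k-e_y$ for $y<k$ form a basis of $V$. Lemma 6 thus supplies clean data inside $\mathcal F$, and Lemma 4 gives $N\ge(k-1)d$. ∎

*Proof of Theorem 3(2).* The loss is the maximum of $0$ and the affine pieces $1+z_j-z_y$ for $j\ne y$. Each subgradient has the form $\sum_{j\ne y}p_j(e_j-e_y)$, where $p_j\ge0$, $\sum_jp_j\le1$, and $p_j>0$ only for pieces attaining the maximum.

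For completeness, we recall why the upper bound holds. Split each point's weight among the pieces according to $p$. For each pair $j\ne y$, the subset of $\mathcal F_y$ where piece $j$ attains the maximum is convex. So the weight assigned to that pair can be moved to its mean without changing the gradient. This leaves at most $k(k-1)$ points.

For the lower bound, take $d=k$ and let every $\mathcal F_y$ be the probability simplex. Put
$$E=k\,\mathrm{Id}-\mathbf 1\mathbf 1^\top,\qquad\lambda=2k,\qquad\hat\theta=E/(2k).$$
Piece $j$ then has value $1+(x^j-x^y)/2$ at $(x,y)$.

Consider the $k(k-1)$ triples $(e_j,y,e_j-e_y)$ with $j\ne y$. The only non-zero off-diagonal entry of $(e_j-e_y)e_j^\top$ is in position $(y,j)$, so (R1) holds. With $A=\mathrm{Id}$, we have
$$g^\top Ax=\sum_{j\ne y}p_j(x^j-x^y)\le1,$$
with equality exactly when $x=e_j$ and $p_j=1$ for some $j\ne y$. So the family is rigid, and its gradients sum to $G=E$.

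Let $\mathcal D_c$ contain six copies of the feasible point $((2e_y+e_j)/3,\,y)$ for each pair $j\ne y$. At this point only piece $j$ attains the maximum. Hence $L_c$ is differentiable at $\hat\theta$, with
$$\nabla L_c(\hat\theta)=2\sum_y\sum_{j\ne y}(e_j-e_y)(2e_y+e_j)^\top=-2E.$$
Thus $\lambda\hat\theta+\nabla L_c(\hat\theta)+G=E-2E+E=0$, and Lemma 4 gives $N\ge k(k-1)$. ∎
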